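# Stochastic LQ Control with Random Coefficients and a Nonconvex Cone Constraint Is Exponentially Hard in State Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Zhou solved the stochastic linear–quadratic (LQ) problem with random coefficients, a scalar state and controls in an arbitrary closed cone. They asked for a solution when the state is multi-dimensional. We show that in this generality no tractable solution exists. Suppose that the coefficients are bounded Lipschitz functionals of the Brownian path, the state weights are nonnegative, the control weight is uniformly positive definite, and the state dimension is at least three. For every nonconvex cone, any randomized algorithm that finds the optimal cost within $\varepsilon$ needs, in the worst case, at least $\exp(\varepsilon^{-c})$ evaluations of the coefficients. For convex cones, and for a scalar state, $\exp(C\log^2(1/\varepsilon))$ evaluations suffice. If the control weight need only be uniformly positive on the cone, the exponential bound holds for all cones except subspaces and half-subspaces, and hence for two nonnegative controls. For two basic cones we also prove PSPACE-hardness at inverse polynomial accuracy. Both lower bounds carry over to a discrete-time mean–variance problem with a liability and two stocks, of which at most one may be held at a time.

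**Key words.** Stochastic LQ control, cone constraint, random coefficients, backward stochastic differential equation, query complexity, mean–variance portfolio selection.

**AMS Subject Classifications.** 93E20, 49N10, 60H10, 68Q17

## 1 Introduction

Stochastic LQ control with random coefficients goes back to Bismut [2]. Without constraints it is solved in every dimension by a matrix Riccati equation, a backward stochastic differential equation (BSDE) whose solvability is due to Tang [19]. For a scalar state, Hu and Zhou [9] showed that the Riccati approach survives when the control is confined to any closed cone, convex or not. Their two extended stochastic Riccati equations (ESREs) have since been carried to semimartingale markets [6] and to regime switching [8], and iterative methods for them are developed in [10]. The question that closes [9], and is recorded as open in [10], is whether a multi-dimensional problem can also be solved explicitly through BSDEs.

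A negative answer requires a property that any useful solution would have. We use a weak one: the solution should allow the optimal cost to be computed without inspecting the coefficients along exponentially many paths. All other computation is free. The ESREs have this property, and so does every finite system of Lipschitz BSDEs.

Our main result is that the property fails in higher dimension. Assume that the coefficients are bounded and Lipschitz in the path, the state weights are nonnegative, and the state dimension is $n\ge3$.

- If the control weight is uniformly positive definite, the worst-case number of evaluations is exponential in a power of $1/\varepsilon$ exactly when the cone is not convex.
- If the weight is only uniformly positive on the cone, and so may be indefinite as in [4], the number is exponential exactly when the cone is neither a subspace nor a half-subspace.

For the other cones the number is at most quasi-polynomial. Thus three states, one Brownian motion and a choice between two actuators already rule out a representation by finitely many Lipschitz BSDEs. We leave open the case $n=2$ for the hard cones.

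The proof starts from the fact that a nonconvex cone produces ties between optimal controls. Small perturbations of the coefficients break the ties in such a way that the controller must play a prescribed game against nature. The games come from complexity theory. We use Papadimitriou's notion of such games [14], Shamir's secret sharing [15], and the interactive proofs of [13, 16, 18]. Oracle problems that are hard to decide but easy to verify interactively appear in [1]. What is new here is their realization, with only polynomial loss of accuracy, by linear dynamics and a quadratic cost in fixed dimension.

Several earlier results are close in spirit. The exponential lower bound for planning in [12] uses exponentially many controlled states. The PSPACE-hardness in [7] concerns stochastic programs whose probabilities depend on the decisions. Shapiro and Nemirovski [17] argued, from the size of scenario trees, that multistage problems should be intractable. In our setting the dimensions are fixed, the noise is exogenous, and the query bound is unconditional. The upper bounds, which show that the conditions on the cone cannot be dropped, use the familiar idea of evaluating an iteration by nested sampling; compare [5, 11, 12].

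Section 2 formulates the problem and Section 3 collects preliminaries. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 treats portfolio selection, and Section 7 lists what remains open.

## 2 Problem Formulation

Let $W$ be a $k$-dimensional Brownian motion on $[0,1]$, with augmented filtration $\{\mathcal F_t\}$. Let $\Gamma\subset\mathbb R^m$ be a nonempty closed cone, not necessarily convex. A control is *admissible* if it is progressively measurable, square integrable and $\Gamma$-valued. The state $x\in\mathbb R^n$ satisfies

$$dx=(Ax+Bu)\,dt+\sum_{j=1}^k(C_jx+D_ju)\,dW^j,\qquad x(0)=x_0,\quad |x_0|\le1. \tag{1}$$

The cost and the optimal cost are

$$J(u)=E\Big\{\int_0^1(x'Qx+u'Ru)\,dt+x(1)'Gx(1)\Big\},\qquad V=\inf_uJ(u). \tag{2}$$

We regard $\Theta=(A,B,C,D,Q,R)$ and $G$ as functions of the path $\omega$ of $W$.

**Assumption (A1).** $\Theta$ and $G$ are bounded by $K$, $Q\ge0$, $G\ge0$, $G$ is $K$-Lipschitz for the supremum norm, and
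$$|\Theta(t,\omega)-\Theta(t',\omega')|\le K\big(|t-t'|^{1/2}+\|\omega_{\cdot\wedge t}-\omega'_{\cdot\wedge t'}\|_\infty\big).$$

We consider two classes of control weights.

**Standard case.** $R\ge I/K$.

**Conic case.** $u'Ru\ge|u|^2/K$ for all $u\in\Gamma$.

An *algorithm* knows $\Gamma,n,k,K,x_0$. It makes adaptive, possibly random *queries*, each of which returns $\Theta(t,\omega)$ and $G(\omega)$ at a chosen $(t,\omega)$. Let $\mathcal N(\varepsilon)$ be the least worst-case number of queries of an algorithm that, for every problem in the class, outputs $V$ within $\varepsilon$ with probability at least $2/3$.

A *half-subspace* is a closed half-space, through the origin, of a linear subspace. The lower bounds will be proved under the following condition.

**Assumption (A2).** Either we are in the standard case and $\Gamma$ is not convex, or we are in the conic case and $\Gamma$ is neither a subspace nor a half-subspace.

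For a process, $\|\cdot\|$ is the norm of $L^2(dt\otimes dP)$. In estimates, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Preliminaries

The first lemma extracts the same tie from every cone allowed by (A2).

**Lemma 3.1** *Under (A2) there are linear forms $a,\ell$, a quadratic form $R_0$ and points $v_\pm\in\Gamma$ such that $a(v_\pm)=1$, $\ell(v_\pm)=\pm1$, $R_0(v_\pm)=2$, and*
$$R_0(u)-4a(u)+2\ \ge\ (a(u)-1)^2+\big((|\ell(u)|-1)^+\big)^2,\qquad u\in\Gamma. \tag{3}$$
*Moreover $R_0(u)\ge c|u|^2$ on $\Gamma$, and $R_0$ is positive definite if $\Gamma$ is not convex.*

*Proof:* Suppose that $\Gamma$ is not convex. The Bunt–Motzkin theorem [3, Section 9.2] says that a closed subset of $\mathbb R^m$ with unique nearest points is convex. So some $w$ has two nearest points $v_+\ne v_-$ in $\Gamma$.

Since $\Gamma$ is a cone, $w'v_\pm=|v_\pm|^2$ and $|w-v_\pm|^2=|w|^2-|v_\pm|^2$. After scaling, $|v_\pm|=1<|w|$. Comparison with the nearest point of each ray gives $w'u\le|u|$ on $\Gamma$.

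The form $q(u)=(w'u)^2-|u|^2$ has signature $(1,m-1)$. It vanishes at $v_\pm$, and $q(v_+,v_-)=1-v_+'v_->0$. Hence $(v_++v_-)/2$ and $(v_+-v_-)/2$ extend to a basis in which $q$ is a positive multiple of $u_1^2-|\hat u|^2$, where $\hat u=(u_2,\dots,u_m)$ and $|\hat u|^2=\sum_{i\ge2}u_i^2$.

On the connected set $\{u_1>|\hat u|\}$ we have $q>0$, and $w'u>0$ at the first basis vector. Thus $w'u>|u|$ throughout this set, so it misses $\Gamma$. Take $a=u_1$, $\ell=u_2$ and $R_0=u_1^2+|\hat u|^2$. Then (3) follows from
$$R_0-4u_1+2=(u_1-1)^2+(|\hat u|-1)^2+2(|\hat u|-u_1).$$

Now suppose that $\Gamma$ is convex. Write $\Gamma=L+\Gamma_0$, where $L=\Gamma\cap(-\Gamma)$ and $\Gamma_0=\Gamma\cap L^\perp$ is pointed. Choose $a$ vanishing on $L$ with $a(u)\ge c|u|$ on $\Gamma_0$. By (A2), the compact convex set $\Gamma_0\cap\{a=1\}$ has more than one point. So some $\ell$ vanishing on $L$ maps it onto $[-1,1]$. Let $v_\pm$ attain the endpoints, and put $R_0=2a^2+|\mathrm{Proj}_Lu|^2$. Since $|\ell|\le a$ on $\Gamma$, (3) holds. ∎

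The next lemma writes a table of zeros and ones as a nonnegative quadratic minus a sum of absolute values.

**Lemma 3.2** *For $f:\{0,\dots,I\}\to\{0,1\}$ let $F_f(s)=\min_i\{(s-i)^2+f(i)\}$. Then $F_f(i)=f(i)$ for $0\le i\le I$, and*
$$F_f(s)=\Big(s-\frac I2\Big)^2+\frac{I^2}4+\frac{f(0)+f(I)}2-\sum_{i=1}^I|s-m_i|, \tag{4}$$
*where $m_i=i-\frac12+\frac12(f(i)-f(i-1))$.*

*Proof:* The first claim is clear. The terms $i$ and $i-1$ in the minimum differ by $-2(s-m_i)$, and $m_i\in[i-1,i]$ is nondecreasing in $i$. Hence $F_f(s)=s^2+f(0)-2\sum_i(s-m_i)^+$, which is (4). ∎

A *game* has parameters $N,S,\kappa$ with $2^\kappa\le S$, and independent coins $r_1,\dots,r_N$, uniform on $\{1,\dots,2^\kappa\}$. In round $j=0,\dots,N$ the player sees $r_1,\dots,r_j$ and picks a position $s_j\in\{0,\dots,S-1\}$. With $s_{-1}=0$, the player wins if every pair $(s_{j-1},s_j)$ belongs to a prescribed set $E_j(r_1,\dots,r_j)$ of *legal* pairs. The player may use further randomness, provided that each coin is independent of everything seen before it.

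A game is *winning* if some strategy wins surely, and *losing* if no strategy wins with probability above $1/2$. In the next two lemmas we take $6N\le2^\kappa<12N$ and a prime $p\in(2^\kappa,2^{\kappa+1})$. The coin values are then distinct nonzero elements of $\mathbb F_p$.

**Lemma 3.3** *There is a family of games with $S=p^2$, indexed by a table of values $\sigma(r_1\cdots r_N)\in\mathbb F_p$, whose rules along a coin sequence involve only that sequence's entry. There are two distributions of the table such that the game is winning under the first, is losing under the second, and any fewer than $2^N$ entries have the same joint law under both.*

*Proof:* Set $\sigma(\emptyset)=0$ for the first distribution and $\sigma(\emptyset)=1$ for the second. For each word $w$ of length less than $N$, draw an independent uniform $\zeta(w)\in\mathbb F_p$ and put
$$\sigma(wr)=\sigma(w)+\zeta(w)r.$$
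The positions are the affine functions $\pi$ on $\mathbb F_p$. The rules are
$$\pi_0(0)=0,\qquad \pi_j(0)=\pi_{j-1}(r_j)\quad(1\le j\le N),\qquad \pi_N(0)=\sigma(r_1\cdots r_N).$$

If $\sigma(\emptyset)=0$, the player wins by choosing $r\mapsto\sigma(w)+\zeta(w)r$ at the current word $w$, and a constant in the last round. If $\pi_j(0)\ne\sigma(w)$, then $\pi_j$ agrees with that affine function in at most one point. So when $\sigma(\emptyset)=1$ the winning probability is at most $N2^{-\kappa}\le1/2$.

We show by induction on $N$ that the law of fewer than $2^N$ entries does not depend on $\sigma(\emptyset)\in\mathbb F_p$. This is vacuous for $N=0$. Given the values $\sigma(r)$ at depth one, the subtrees are independent. At most one of them contains $2^{N-1}$ or more of the chosen entries. By induction, the law in each other subtree does not depend on its root value. The root value $\sigma(\emptyset)+\zeta(\emptyset)r$ of the exceptional subtree is uniform, because $r\ne0$. ∎

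**Lemma 3.4** *A quantified Boolean formula can be converted in polynomial time into a game with polynomially bounded $N,S$ and polynomial-time rules. The game is winning if the formula is true and losing otherwise.*

*Proof:* This is the protocol of [16, 18]. We check that polynomially many positions suffice. We may assume that the formula is in prenex conjunctive normal form, with $\nu$ variables that each occur at most three times. Indeed, occurrences can be replaced by innermost existential copies, tied to the original variable by a cycle of implications.

Put $N=\nu(\nu+1)$, and let $f_N$ be the product of the usual $0$–$1$ polynomials of the clauses. Writing $f^0,f^1$ for $f$ at $x_i=0,1$, define
$$\forall_if=f^0f^1,\qquad\exists_if=1-(1-f^0)(1-f^1),\qquad L_if=(1-x_i)f^0+x_if^1.$$
Let $O_1,\dots,O_N$ list the quantifiers in order, each followed by $L_1,\dots,L_\nu$, and set $f_{j-1}=O_jf_j$. Every $f_j$ has degree at most three in each variable, and $f_0$ is the truth value.

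Let $a_0=0$, and obtain $a_j\in\mathbb F_p^\nu$ from $a_{j-1}$ by setting the variable of $O_j$ equal to $r_j$. The positions are the $S=p^4$ polynomials of degree at most three. The honest choice of $\pi_{j-1}$ is the restriction of $f_j$ to that variable, with the others fixed at $a_{j-1}$. Let $[\pi]_j$ be the value at $a_{j-1}$ that $O_j$ produces from $\pi(0)$ and $\pi(1)$. The rules are
$$[\pi_0]_1=1,\qquad[\pi_j]_{j+1}=\pi_{j-1}(r_j)\quad(0<j<N),\qquad f_N(a_N)=\pi_{N-1}(r_N).$$

For a true formula, honest play wins. If $[\pi_{j-1}]_j\ne f_{j-1}(a_{j-1})$, then $\pi_{j-1}$ is not honest, and $\pi_{j-1}(r_j)=f_j(a_j)$ has conditional probability at most $3\cdot2^{-\kappa}$. So for a false formula the winning probability is at most $3N2^{-\kappa}\le1/2$. ∎

## 4 Hardness of the LQ problem

**Theorem 4.1** *Assume (A1) and (A2), and let $n\ge3$ and $k\ge1$. There are a constant $K_0(\Gamma)$ and an absolute constant $c>0$ such that, for $K\ge K_0(\Gamma)$ and all sufficiently small $\varepsilon$,*
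$$\mathcal N(\varepsilon)\ge\exp(\varepsilon^{-c}).$$

The difficulty persists when the coefficients are given explicitly.

**Theorem 4.2** *Let $n=3$ and $k=1$. Take $\Gamma=\{u\in\mathbb R^2:u_1u_2=0\}$ in the standard case, or $\Gamma=\mathbb R_+^2$ in the conic case. Computing $V$ within $\varepsilon$, with $1/\varepsilon$ given in unary, is PSPACE-hard. This holds for coefficients that satisfy (A1) with an absolute constant $K$ and are polynomial-time computable functions of $t$ and finitely many Brownian increments.*

Both proofs pass through an auxiliary problem with a scalar control $z$ and a planar state $y$. Write $\bar y=(1,y_1,y_2)'$ and define
$$U=\inf_{|z|\le1}E\int_0^1\big(z\,\alpha'\bar y+\bar y'\Xi\bar y\big)dt,\qquad \dot y=bz,\quad y(0)=0, \tag{5}$$
where $z$ is progressively measurable. The data are $b\in\mathbb R^2$, $\alpha\in\mathbb R^3$ and a symmetric $3\times3$ matrix $\Xi\ge0$. They have *size* $M\ge1$ if they satisfy the boundedness and continuity conditions of (A1) with constant $M$.

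### 4.1 Reduction to the auxiliary problem

**Lemma 4.1** *Assume (A2). There are constants $K_0,\eta_0,C$, depending only on $\Gamma$, with the following property. For data of size $M$ and $0<\eta\le\min(\eta_0,1/M)$, there is an LQ problem of the given class with $n=3$, $k=1$ and $K=K_0$ such that*
$$|V-1-2\eta^4U|\le CM^3\eta^5.$$
*Its coefficients at $(t,\omega)$ are explicit functions of $t$ and of the data at $(t,\omega)$.*

*Proof:* Take $a,\ell,R_0,v_\pm$ from Lemma 3.1. Let $X=(\rho,Y)\in\mathbb R\times\mathbb R^2$ start at $(1,0)$, put $\lambda=e^{2t}\alpha'X$, and consider
$$d\rho=(\rho-2a(u))\,dt+(\eta\ell(u)+\eta^3\lambda)\,dW,\qquad dY=(-Y+b\ell(u))\,dt,$$
$$J(u)=E\Big\{\rho(1)^2+\int_0^1\big(R_0(u)-\eta^2\ell(u)^2+2\eta^4e^{2t}X'\Xi X\big)dt\Big\}.$$
The state of the LQ problem is $x=(\rho,\eta Y)$. In these coordinates every occurrence of $b$, $\alpha$ or $\Xi$ carries at least one factor $\eta$. So (A1) holds with a constant depending only on $\Gamma$. For small $\eta_0$, the weight $R_0-\eta^2\ell^2$ has the required positivity.

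Since $J(0)\le C$ and $J(u)\ge c\|u\|^2$, only controls with $\|u\|\le C$ matter. For them, $\|X\|\le CM$ and $\|\lambda\|\le CM^2$.

As in [9], apply the Itô–Tanaka formula to $(\rho^+)^2$. The local martingale term is a martingale, because $E\sup\rho^2<\infty$. We obtain
$$J(u)=1+E\int_0^1\Psi\,dt+2\eta^4I(u)+E\Big\{\rho^-(1)^2+\eta^6\int_0^11_{\rho>0}\lambda^2dt\Big\}, \tag{6}$$
where
$$\Psi=1_{\rho>0}\big(R_0(u)-4\rho a(u)+2\rho^2\big)+1_{\rho\le0}\big(R_0(u)-\eta^2\ell(u)^2\big),$$
$$I(u)=E\int_0^1\big(1_{\rho>0}\ell(u)\lambda+e^{2t}X'\Xi X\big)dt.$$

Define $\Delta\ge0$ and $\delta$ by
$$\Delta^2=(a(u)-\rho^+)^2+\big((|\ell(u)|-\rho^+)^+\big)^2,\qquad\delta=\|\Delta\|.$$
Then $\Psi\ge c\Delta^2$. For $\rho>0$ this is (3) at $u/\rho$. For $\rho\le0$ it follows from positivity of the control weight on $\Gamma$.

The drift of $\rho$ is within $2\Delta$ of $-|\rho|$, and its diffusion coefficient has norm at most $C\eta$. Gronwall's inequality gives $\|\rho-e^{-t}\|\le C(\delta+\eta)$.

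Let $z$ be the projection of $e^t\ell(u)$ onto $[-1,1]$, and let $y$ be its state in (5). Since $|\ell(u)-e^{-t}z|\le\Delta+|\rho-e^{-t}|$, we have
$$\|\ell(u)-e^{-t}z\|\le C(\delta+\eta),\qquad\|1_{\rho\le0}\ell(u)\|\le\delta,\qquad\|X-e^{-t}\bar y\|\le CM(\delta+\eta).$$
Consequently
$$\big|I(u)-(\text{cost of }z\text{ in (5)})\big|\le CM^3(\delta+\eta). \tag{7}$$
By (6), (7) and $M\eta\le1$,
$$J(u)\ge1+2\eta^4U+c\delta^2-CM^3\eta^4(\delta+\eta)\ge1+2\eta^4U-CM^3\eta^5.$$

For the reverse inequality, note that the infimum in (5) may be taken over controls with values $\pm1$. Indeed, given $z$, on each interval of a fine partition use signs whose average is the average of $z$ over the preceding interval. For each $\omega$ these controls converge weakly and their states converge uniformly. The costs converge by bounded convergence.

For $z$ with values $\pm1$, use the feedback $u=\rho^+v_z$. The closed-loop equation for $x$ is Lipschitz, so $u$ is admissible and $\|u\|\le C$. Now $\Psi=0$ and $\delta=0$. Also $|\ell(u)-e^{-t}z|\le|\rho-e^{-t}|$, so (7) holds for this $z$.

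On $\{\rho\le0\}$ the control vanishes. Hence the Itô–Tanaka formula and Gronwall's inequality give $E\rho^-(1)^2\le C\eta^6\|\lambda\|^2$. The last term of (6) is therefore at most $CM^4\eta^6\le CM^3\eta^5$. Taking the infimum over $z$ completes the proof. ∎

### 4.2 Playing a game

**Lemma 4.2** *Every game with $N,S\ge2$ gives rise to explicit data of size at most $(NS)^C$, with $C$ absolute, such that $U=0$ if the game is winning and $U\ge1/(64S^2)$ if it is losing. The data at $(t,\omega)$ depend on the rules along only one coin sequence, which is determined by $\omega$.*

*Proof:* Divide $[0,1]$ into stages $j=0,\dots,N$, each consisting of $\kappa+1+S+S^2$ slots, all of equal length. On each slot let $\phi$ be the tent function that vanishes at the endpoints and has integral one. Data not specified below are zero.

We first describe a *test* of a linear function $s$ of $y$ against a table $f$ on $\{0,\dots,I\}$. It takes $I+1$ slots, during which $y$ is constant. In the first slot, $\bar y'\Xi\bar y$ is $\phi$ times the nonnegative quadratic in (4). In the others, $\alpha'\bar y=\phi\cdot(s-m_i)$ for $i=1,\dots,I$. By Lemma 3.2 the cost of the test is at least $F_f(s)$, with equality for $z=-\mathrm{sign}(s-m_i)$.

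The two coordinates of $y$ store the positions alternately. Stage $j$ has four steps.

1. During $\kappa$ slots nothing happens. For $j\ge1$, the signs of the Brownian increments over these slots encode $r_j$.
2. In one slot, $b$ is $S\phi$ times the first or second unit vector, according to the parity of $j$. The controller can thus shift that coordinate by any amount in $[-S,S]$. Call its new value $y^{(j)}$, and put $y^{(-1)}=0$.
3. Test $y^{(j)}$ against the zero table on $\{0,\dots,S-1\}$.
4. Test $Sy^{(j-1)}+y^{(j)}$ against the table on $\{0,\dots,S^2-1\}$ that vanishes exactly at the codes $Ss+s'$ of the legal pairs $(s,s')\in E_j(r_1,\dots,r_j)$.

To obtain continuity in $\omega$, multiply $\alpha$ and $\Xi$ in stage $j$ by
$$\chi_j=\min\{1,\ 4N\kappa\min|g|\}.$$
Here $g$ ranges over the increments that encode $r_1,\dots,r_j$, normalized to variance one, and $\chi_0=1$. This factor vanishes wherever a coin changes its value. On each slot the data are now $\phi(t)$ times a Lipschitz functional of the earlier path, with polynomial bounds. This gives the stated size. Also $P(\chi_N<1)\le1/4$.

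Every test has nonnegative cost. If the game is winning, storing the winning positions and choosing the best signs makes every test cost zero. Hence $U=0$.

Suppose that the game is losing, and take any control. Let $s_j$ be the position nearest to $y^{(j)}$. This defines a strategy, since each coin is independent of the Brownian past before its slots.

Assume that $\chi_N=1$ and that the total cost is less than $(4S)^{-2}$. Step 3 gives $|y^{(j)}-s_j|<1/(4S)$ for all $j$. So $Sy^{(j-1)}+y^{(j)}$ is within $1/2$ of the integer $Ss_{j-1}+s_j$. By step 4 it is also within $1/4$ of a legal code. The two integers coincide, and the strategy wins.

The cost is therefore at least $(4S)^{-2}$ with probability at least $1-\frac12-\frac14$. ∎

### 4.3 Proof of Theorems 4.1 and 4.2

Given a game, apply Lemma 4.2, and then Lemma 4.1 with $M=(NS)^C$. Choose
$$\eta=c_1M^{-3}S^{-2},\qquad\varepsilon=\eta^4/(160S^2),$$
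where $c_1=c_1(\Gamma)$ is so small that the error in Lemma 4.1 is at most $\varepsilon$. Then
$$V\le1+\varepsilon\ \text{ for a winning game},\qquad V\ge1+4\varepsilon\ \text{ for a losing game}.$$
An estimate of $V$ within $\varepsilon$ distinguishes the two. Extra state coordinates and Brownian motions can be left idle.

For the games of Lemma 3.3 we have $\varepsilon\ge N^{-C}$ for large $N$, with $C$ absolute. Each query can be answered from one table entry. Fix the random seed of an algorithm that makes fewer than $2^N$ queries. The probability of any given sequence of inspected entries and their values is the probability that a fixed set of fewer than $2^N$ entries takes prescribed values. It is the same under both distributions.

The output therefore has the same law under both, and cannot be correct with probability $2/3$ under both. Thus $\mathcal N(N^{-C})\ge2^N$, which proves Theorem 4.1.

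For Theorem 4.2, use the games of Lemma 3.4. The conclusions of Lemma 3.1 hold with $a=u_1+u_2$, $\ell=u_1-u_2$ and $v_\pm$ the two unit vectors. For the union of the axes take $R_0=2|u|^2$, and for $\mathbb R^2_+$ take $R_0=2(u_1+u_2)^2$. The whole construction is then computable in polynomial time, and truth of quantified Boolean formulas is PSPACE-complete. ∎

## 5 The remaining cones, and representation by BSDEs

In this section constants may depend on $K$ and on the dimensions.

**Theorem 5.1** *Assume (A1), and let $\varepsilon$ be small. In both the standard and the conic case, $\mathcal N(\varepsilon)\le\exp(\varepsilon^{-C})$. Moreover,*
$$\mathcal N(\varepsilon)\le\exp\big(C\log^2(1/\varepsilon)\big) \tag{8}$$
*in each of the following situations:*

1. *the standard case with $\Gamma$ convex;*
2. *the standard case with $n=1$;*
3. *the conic case with $\Gamma$ a subspace or a half-subspace.*

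We need a stability estimate and a sampling lemma.

**Lemma 5.1** *Consider two sets of adapted coefficients that satisfy the boundedness and positivity conditions of the conic case. If they differ uniformly by at most $\delta\le1$ outside an event $\mathcal B$ with $P(\mathcal B)\le\delta$, then their optimal costs differ by at most $C\delta^c$.*

*Proof:* Let $u$ be $\eta$-optimal for the first problem, with $\eta\le1$. Put $x^*=\sup_t|x(t)|$ and $F(\lambda)=E[(x^*)^2;x^*\ge\lambda]$.

For $\lambda\ge1$, compare $u$ with the control that is switched off when $|x|$ reaches $\lambda$. The expected cost of $u$ after that time is at most $C\lambda^2P(x^*\ge\lambda)+\eta$. Positivity of $R$ on $\Gamma$ and the usual state estimate then give
$$F(\lambda)\le C_1\big(\lambda^2P(x^*\ge\lambda)+\eta\big),$$
with $C_1\ge1$. Put $L^2=2C_1$. Since $\lambda^2P(x^*\ge\lambda)\le F(\lambda)-F(L\lambda)+L^{-2}F(\lambda)$, we get
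$$F(L\lambda)\le\big(1-1/(2C_1)\big)F(\lambda)+\eta.$$
Iterating yields $F(\lambda)\le C(\lambda^{-c}+\eta)$.

In the second problem, use $u$ until the coefficients first differ by more than $\delta$, and zero afterwards. Up to that time the two states differ by $O(\delta)$ in mean square norm, uniformly in time. The resulting cost is at most
$$V+\eta+C\delta+CE[(x^*)^2;\mathcal B]\le V+\eta+C\big(\delta+\lambda^2\delta+F(\lambda)\big).$$
Take $\lambda=\delta^{-1/4}$, let $\eta\to0$, and exchange the two problems. ∎

Now set $t_i=i/N$. Round each increment $W(t_i)-W(t_{i-1})$ to the nearest point $w_i$ of $\mathcal A=N^{-2}\mathbb Z^k\cap[-1,1]^k$, and let $\hat W$ be the polygonal path with these increments. Replace $\Theta$ on $(t_{i-1},t_i]$ by $\Theta(t_{i-1},\hat W)$, and $G$ by $G(\hat W)$. By (A1) and Gaussian tail bounds, this changes the coefficients by at most $CN^{-1/3}$ outside an event of probability $C/N$.

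For a word $w\in\mathcal A^N$, let $\Omega_w$ be the event that the rounded increments spell $w$. The new coefficients on $\Omega_w$ are found with $N+1$ queries. Call a map *local* if its output on each $\Omega_w$ is determined by its input and the coefficients on $\Omega_w$. Pointwise operations and time integrals are local. So is solving (1), by the local property of stochastic integrals.

For a square integrable $\xi$, let $\mathcal R\xi$ be the pair formed by the martingale $E[\xi|\mathcal F_t]$ and its integrand.

**Lemma 5.2** *Consider an iteration of adapted processes*
$$Z^0=0,\qquad Z^{j+1}=\Phi_j\big(Z^j,\mathcal R\xi(Z^j)\big).$$
*Suppose that the maps $\xi$ and $\Phi_j$ are local, are $C_0$-Lipschitz in $L^2$, and have norm at most $C_0$ at zero. If $|E\xi(Z^j)-y|\le C_0e^{-j/C_0}$, then $y$ can be estimated within $\varepsilon$, with probability $2/3$, using $(N|\mathcal A|/\varepsilon)^{C\log(1/\varepsilon)}$ queries.*

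*Proof:* Draw $M\ge N$ independent words $w^1,\dots,w^M$ with the law of the rounded increments, and set
$$\hat\xi_i=\frac1M\sum_{l=1}^ME\big[\xi\,\big|\,\mathcal F_{t_i},\ (w_{i+1},\dots,w_N)=(w^l_{i+1},\dots,w^l_N)\big].$$
Later increments are independent of $\mathcal F_{t_i}$. So $\hat\xi_i$ estimates $E[\xi|\mathcal F_{t_i}]$ with mean square error at most $E|\xi|^2/M$.

Define $\hat{\mathcal R}\xi=\mathcal R\hat\xi_i$ on $(t_{i-1},t_i]$. By the Itô isometry its mean square error is at most $2NE|\xi|^2/M$. Its restriction to one $\Omega_w$ requires $\xi$ on at most $N|\mathcal A|M$ words: those made of a prefix of $w$, one arbitrary letter, and a sampled suffix.

Run the iteration with $\hat{\mathcal R}$, using fresh words at every step. By the Lipschitz bounds, the root mean square error after $j$ steps is at most $C^j\sqrt{N/M}$. Stop at $j=O(\log(1/\varepsilon))$ and output $\hat\xi_0$ for the last iterate. With $M=N\varepsilon^{-C}$, Chebyshev's inequality gives the required accuracy. Each step multiplies the number of words needed by at most $1+N|\mathcal A|M$. ∎

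As a first consequence, let $f$ and $g$ be fixed Lipschitz functions, and consider the finite-dimensional BSDE
$$dp=-f(\Theta,p,q)\,dt+q\,dW,\qquad p(1)=g(G). \tag{9}$$
The discretization changes $p(0)$ by $O(N^{-1/3})$. Picard's iteration converges geometrically. It has the form required in Lemma 5.2, with $\xi=g(G)+\int_0^1f\,dt$ and new iterate $\mathcal R\xi-(\int_0^tf\,ds,0)$. Hence *$p(0)$ can be estimated within the bound (8)*.

*Proof of Theorem 5.1:* By Lemma 5.1, discretizing with $N=\varepsilon^{-C}$ changes $V$ by at most $\varepsilon/2$. Querying all words proves the first bound.

In situation 1, work with the discretized coefficients. For a control $u$, let $(p,q)[u]$ solve
$$dp=-\Big(A'p+\sum_jC_j'q_j+Qx\Big)dt+\sum_jq_jdW^j,\qquad p(1)=Gx(1).$$
Half the gradient of $J$ is $\mathcal G=Ru+B'p+\sum_jD_j'q_j$, and $J(u)=x_0'p(0)+\langle\mathcal G,u\rangle$. The last term vanishes at the minimizer $u^*$, because $\Gamma$ is a cone. So it suffices to estimate $p(0)$ at $u^*$.

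Since $J$ is uniformly convex with Lipschitz gradient, the step $u\mapsto\mathrm{Proj}_\Gamma(u-\gamma\mathcal G)$ is a contraction for a small constant $\gamma$. We iterate on $(u,p,q)$, taking a fixed number of Picard steps for $(p,q)$ before each gradient step. Put $e_1=\|u-u^*\|$ and $e_2=\|(p,q)-(p,q)[u]\|$. One cycle gives
$$e_1^{\rm new}\le(1-c)e_1+C\theta e_2,\qquad e_2^{\rm new}\le Ce_1+C\theta e_2,$$
where $\theta\to0$ as the number of Picard steps grows. For small $\theta$, the quantity $e_1+ce_2/(2C)$ decays geometrically. Lemma 5.2 applies with $\xi=Gx(1)+\int_0^1(A'p+\sum_jC_j'q_j+Qx)\,dt$.

In situation 3, the span of $\Gamma$ is $\Gamma\cup(-\Gamma)$, on which $R$ is uniformly positive definite. This is situation 1.

In situation 2, [9, Theorems 4.1 and 5.1] give
$$V=P_+(0)(x_0^+)^2+P_-(0)(x_0^-)^2.$$
Each of $P_\pm$ is a bounded nonnegative solution of an equation $dP=-F\,dt+\Lambda'dW$, $P(1)=G$. The generator $F$ is locally Lipschitz in $(\Theta,P,\Lambda)$ for $P\ge0$ and $R\ge I/K$, and is $O(1+|\Lambda|^2)$. It suffices to bound $\Lambda$ uniformly. For then $F$ can be replaced by a Lipschitz extension from a compact set, and the equation becomes (9).

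By [9, (44)], $P(s)$ is an optimal cost from time $s$. The cost is Lipschitz in the coefficients on bounded sets of controls, so $P(s)$ is a $C$-Lipschitz functional of the past path. By the Clark–Ocone formula, its representation integrand $\Lambda^s$ is bounded by $C$. For $r<s$, the equation for $P$ gives
$$E\int_r^s|\Lambda-\Lambda^s|^2dt\le E\Big(\int_r^s|F|\,dt\Big)^2.$$
The standard BMO estimate for bounded solutions of quadratic BSDEs gives $E(\int_0^1|F|\,dt)^2<\infty$. Hence the sum of the right-hand sides over a partition tends to zero with the mesh, by dominated convergence. Thus $|\Lambda|\le C$. ∎

The last argument shows that, under (A1), the standard-case ESREs are equations of type (9). We can now rule out a multi-dimensional counterpart.

**Corollary 5.1** *Under the assumptions of Theorem 4.1, with $K\ge K_0(\Gamma)$ and $x_0=(1,0,\dots,0)'$, there is no finite system (9), together with a locally Hölder function $h$, such that $V=h(p(0))$ for all problems in the class.*

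*Proof:* Such a system would give the bound (8) on the instances used to prove Theorem 4.1. ∎

## 6 Application to a mean–variance portfolio selection problem

With trading at discrete dates, wealth can jump, and a single wealth variable can store both positions of a game.

Let $\xi_t=(\xi_t^{(1)},\xi_t^{(2)})'$, $t=1,\dots,T$, have independent fair signs as coordinates. The interest rate is zero. Two stocks have gains $\xi_t+\mu_t$ per unit held, where $\mu$ is deterministic and $\sum_t|\mu_t|^2\le1$. The portfolio $u_t$ depends on $\xi_1,\dots,\xi_{t-1}$ and lies in $\{u\in\mathbb R_+^2:u_1u_2=0\}$. Thus shorting is prohibited, and at most one stock is held at a time.

For a liability $H=H(\xi_1,\dots,\xi_T)$ with $|H|\le1$, the least variance of the surplus is
$$V_H=\inf_u\mathrm{Var}\Big(\sum_tu_t'(\xi_t+\mu_t)-H\Big).$$

**Theorem 6.1** *There are absolute constants $c,C>0$ such that, for every large $T$ and a suitable $\mu$, any algorithm that estimates $V_H$ within $T^{-C}$ with probability $2/3$ for all $H$ needs $\exp(T^c)$ evaluations of $H$. When $\mu$ and a circuit for $H$ are the input, the task is PSPACE-hard.*

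*Proof:* Take a game from Lemma 3.3 or 3.4. Below, "polynomial" means bounded by a fixed power of $NS$. We may allow a polynomial bound on $H$, since dividing $H$ by a constant divides $V_H$ by its square.

*Perturbing the ties.* Let $\mathbf 1=(1,1)'$. For deterministic $L_t\ge0$ and $\theta_t\in\mathbb R^2$, and a random variable $h$, all polynomially bounded, set
$$\mu_t=\eta\theta_t,\qquad H=\sum_tL_t\mathbf 1'\xi_t+\eta h,\qquad e_t=\sum_{i\le t}(u_i-L_i\mathbf 1)'\xi_i.$$
Call a portfolio *tied* if every $u_t$ is $(L_t,0)'$ or $(0,L_t)'$. For any $u$, let $\bar u$ be the tied portfolio on the same axes. The variance equals
$$\sum_tL_t^2+\delta^2+2\eta I(u)+\eta^2\,\mathrm{Var}\Big(\sum_t\theta_t'u_t-h\Big),$$
where
$$\delta^2=E\sum_t|u_t-\bar u_t|^2,\qquad I(u)=E\Big[e_T\Big(\sum_t\theta_t'u_t-h\Big)\Big].$$
If $T$ is polynomial, then $|I(u)-I(\bar u)|$ is at most a polynomial times $\delta+\delta^2$. So for $\eta$ below a suitable inverse polynomial,
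$$V_H=\sum_tL_t^2+2\eta\min_{\rm tied}I+O(\eta^2\cdot\text{polynomial}). \tag{10}$$

*Storing positions.* Put $d_t=\sum_{i\le t}L_i\xi_i^{(2)}$ and $s_t=e_t+d_t$. Under a tied portfolio, holding the first stock leaves $s$ unchanged. Holding the second adds $L_t(\xi_t^{(2)}-\xi_t^{(1)})$, a lazy random walk step of size $2L_t$.

Let $N_1=C_2N^4S^2$ for a large integer constant $C_2$, and let $\beta=4(N+1)N_1$. Stage $j=0,\dots,N$ consists of:

- $\kappa$ periods with $L_t=0$, whose signs encode $r_j$ for $j\ge1$;
- $N_1$ move periods, with $L_t=1/2$ for even $j$ and $L_t=\beta/2$ for odd $j$;
- $2\beta^2$ test periods with $L_t=\tau$, where $\tau>0$ is small.

Up to an error of $2\tau T$ we have $s=y_1+\beta y_2$, with integers $|y_1|,|y_2|<\beta/2$. Even stages can change only $y_1$, and odd stages only $y_2$. The integer $y_1+\beta y_2$ determines both.

*Testing.* In stage $j$, define $f$ on $\{-\beta^2,\dots,\beta^2\}$ to be zero exactly when the two registers hold a legal pair. By Lemma 3.2, after a translation,
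$$F_f(s)=s^2+\beta^4+1-\sum_{i=1}^{2\beta^2}|s-m_i|.$$
Let $d,e,s$ denote the values at the start of the test. In its $i$th period put $\theta_t=(1,-1)'/\tau$ and $c_t=m_i-d$. Outside the tests put $\theta_t=0$. Finally take
$$h=\sum_{\text{test periods}}c_t\theta_t'\xi_t-2\sum_{\text{tests}}d.$$
Since $e_t$ is a martingale and $\theta_t'\mathbf 1=0$,
$$I(u)=E\sum_{\text{test periods}}\theta_t'u_t\,(e_{t-1}-c_t)+2E\sum_{\text{tests}}d\,e.$$

For a tied portfolio, $\theta_t'u_t$ is a freely chosen sign. Also $2d\,e=s^2-e^2-d^2$, and $Ee^2=Ed^2$ is the sum of the earlier $L_t^2$. Therefore $\min_{\rm tied}I$ is a known constant plus the least expected number of failed tests, with an error of $\tau$ times a polynomial. Choose $\tau$, inverse polynomial, so that this error is at most $1/16$.

*Conclusion.* In a losing game the expected number of failed tests is at least $1/2$. In a winning game, let each register walk until it reaches the desired position, and then stop it. A lazy walk misses a target at distance at most $S$ during $N_1$ steps with probability $O(S/\sqrt{N_1})$. So the expected number of failed tests is $O(N^2S/\sqrt{N_1})$, which is at most $1/8$ for large $C_2$.

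By (10), with $\eta$ a small inverse polynomial, an inverse polynomial approximation of $V_H$ decides the game. The horizon is polynomial and can be padded with idle periods. An evaluation of $H$ uses the rules along one coin sequence. Both claims now follow as in Section 4.3. ∎

## 7 Concluding Remarks

For coefficients satisfying (A1) with $K$ large, and for $n\ge3$, Theorems 4.1 and 5.1 determine exactly which cones require exponentially many queries, in both the standard and the conic case. In particular, the scalar-state assumption of [9] cannot be removed for arbitrary closed cones while keeping a solution of comparable simplicity.

Several questions remain. We have not settled the Brownian problem with $n=2$ under (A2). Homogeneity then leaves one continuous state variable, whereas Lemma 4.2 needs two. The singular case of [9] is not treated, and we have not tried to optimize the exponent $c$. Finally, the upper bounds count queries only, and are not bounds on running time.

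## References

[1] W. Aiello, S. Goldwasser and J. Håstad. On the power of interaction. *Combinatorica* **10** (1990), 3–25.

[2] J.M. Bismut. Linear quadratic optimal stochastic control with random coefficients. *SIAM J. Control Optim.* **14** (1976), 419–444.

[3] J.M. Borwein and A.S. Lewis. *Convex Analysis and Nonlinear Optimization*, 2nd edition. Springer, New York, 2006.

[4] S. Chen, X.J. Li and X.Y. Zhou. Stochastic linear quadratic regulators with indefinite control weight costs. *SIAM J. Control Optim.* **36** (1998), 1685–1702.

[5] Y. Chen and D.A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[6] C. Czichowsky and M. Schweizer. Cone-constrained continuous-time Markowitz problems. *Ann. Appl. Probab.* **23** (2013), 764–810.

[7] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Math. Program.* **106** (2006), 423–432.

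[8] Y. Hu, X. Shi and Z.Q. Xu. Constrained stochastic LQ control with regime switching and application to portfolio selection. *Ann. Appl. Probab.* **32** (2022), 426–460.

[9] Y. Hu and X.Y. Zhou. Constrained stochastic LQ control with random coefficients, and application to portfolio selection. *SIAM J. Control Optim.* **44** (2005), 444–466. Numbering follows the preprint of June 8, 2005.

[10] Z. Huang, G. Shao, L. Wang and Q. Zhang. A two-sided monotone iteration for extended stochastic Riccati equations: convergence and stability. arXiv:2608.07977.

[11] M. Hutzenthaler, A. Jentzen and T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. arXiv:1912.02571.

[12] M. Kearns, Y. Mansour and A.Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* **49** (2002), 193–208.

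[13] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* **39** (1992), 859–868.

[14] C.H. Papadimitriou. Games against nature. *J. Comput. System Sci.* **31** (1985), 288–301.

[15] A. Shamir. How to share a secret. *Comm. ACM* **22** (1979), 612–613.

[16] A. Shamir. IP = PSPACE. *J. ACM* **39** (1992), 869–877.

[17] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, New York, 2005, 111–146.

[18] A. Shen. IP = PSPACE: simplified proof. *J. ACM* **39** (1992), 878–880.

[19] S. Tang. General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations. *SIAM J. Control Optim.* **42** (2003), 53–75.
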